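# A Short Proof of Linear Convergence for Newton Steps via von Neumann Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Mutný's global linear convergence theorem for ISSA, a method that estimates the inverse Hessian by a sampled von Neumann series. The theorem is false as printed, even with exact Hessians. We correct the step size, state two sampling hypotheses that the original argument uses tacitly, and prove a corrected theorem by one scalar recursion. The claimed rate is recovered, with a factor of four to spare, at every step for quadratic objectives and asymptotically for all smooth strongly convex objectives. The worst-case one-step rate is determined up to a factor of eight.

## 1 Introduction

Curvature information is useful on large data sets only if it can be applied cheaply. A typical task is to find the minimizer $x^*\in\mathbb R^d$ of an empirical risk

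$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\gg d.$$

Multiplying a vector by the Hessian of one term is cheap, while inverting the full Hessian is expensive. The von Neumann series replaces the inversion by multiplications, each of which can use a sampled Hessian.

**Remark 1.** If $0\prec \mathbf H\preceq \mathbf I$, then

$$\sum_{i=0}^{m}(\mathbf I-\mathbf H)^i=\mathbf H^{-1}\big(\mathbf I-(\mathbf I-\mathbf H)^{m+1}\big),\tag{1}$$

which tends to $\mathbf H^{-1}$ as $m\to\infty$.

### 1.1 LISSA and ISSA algorithms

The sampled series is the estimator of Agarwal, Bullins and Hazan [1]. Their analysis of the algorithm LISSA needs a warm start, an average of many estimates, and matrix concentration. Klochkov and Liu [5] bound the mean squared error of the estimator for a fixed linear system. Bollapragada, Byrd and Nocedal [2] prove global convergence in expectation when a subsampled Hessian is inverted exactly.

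The closest work is that of Mutný [6]. His algorithm ISSA uses a single estimate, built from $k\tau$ samples at iteration $k$, and a step size $1/c$. For $\alpha$-strongly convex and $\beta$-smooth $F$, his Theorem 1 claims that from any starting point

$$\mathbb E[F(x^{k+1})-F(x^k)]\le-\mu\,\big(F(x^k)-F(x^*)\big),\tag{2}$$

where, with $q:=1-\alpha$,

$$\mu=\frac{\alpha q^4}{\beta(2-\alpha)^2\,(2-\alpha+\alpha^2q^{k\tau})},\qquad c=\frac{\beta(2-\alpha)^2+\beta(2-\alpha)q^{k\tau}}{q^2-q^{2k\tau}}.\tag{3}$$

Since $q\le(2-\alpha)/2$, we always have

$$\mu\le\frac{\alpha}{8\beta}.\tag{4}$$

We know of no other proof of this claim and no earlier correction.

### 1.2 Contributions

The printed statement cannot be proved. With the constant $c$ in (3) the iterates can diverge (Example 1), and for some objectives no step size gives (2) (Example 2). The argument in [6] fails in its Lemma 2, where $(1-\alpha)^j\mathbf I$ is used as a lower bound for $(\mathbf I-\nabla^2F)^j$, although it is an upper bound.

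We therefore prove a corrected statement with a different $c$. We also assume a second moment bound on the samples, and that the samples are redrawn at each iteration. The argument in [6] uses both properties, and our theorem fails if either is dropped (Examples 3 and 4). With no warm start or averaging, we obtain:

- inequality (2) with rate $\alpha/(2\beta)\ge4\mu$ for every quadratic $F$;
- the same rate asymptotically, almost surely, for every $F$;
- inequality (2) with rate $\alpha^2/(2\beta^2)$ for every $F$, which is optimal up to a factor of eight as a bound uniform in the number of samples.

The proof in [6] estimates an extreme eigenvalue of each of two moments of the estimator, and then balances the estimates. We instead bound the second moment *by the first*. This removes the splitting into odd and even powers, the auxiliary sequences and the balancing of constants. The length of the series cancels from the result. The conditional quadratic convergence statement of [6] is not treated here.

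## 2 Algorithm

The first two assumptions are those of [6].

**Assumption 1 (Hessian).** $F$ is twice continuously differentiable, and $\nabla^2F(x)\preceq\mathbf I$ for all $x$.

**Assumption 2 (Hessian Samples).** At each $x$ we are given matrices $\mathbf X_1(x),\dots,\mathbf X_n(x)$ whose average is $\nabla^2F(x)$.

> **Algorithm 1** (ISSA with fresh samples)
>
> **Parameters:** integers $m_k\ge0$ and numbers $c_k>0$.
>
> **Initialization:** any $x^1\in\mathbb R^d$.
>
> For $k=1,2,\dots$:
> 1. Draw $i_1,\dots,i_{m_k}$ uniformly from $\{1,\dots,n\}$, independently of each other and of the past.
> 2. Set $\mathbf R^k=\mathbf I$. For $j=1,\dots,m_k$, update $\mathbf R^k\leftarrow\mathbf I+(\mathbf I-\mathbf X_{i_j}(x^k))\mathbf R^k$.
> 3. Set $x^{k+1}=x^k-\frac1{c_k}\mathbf R^k\nabla F(x^k)$.

In [6], $m_k=k\tau$, and each iteration keeps the old indices and appends $\tau$ new ones. The proof there nevertheless treats $\mathbf R^k$ as freshly sampled given $x^k$. When the Hessian varies, ISSA rebuilds its estimate anyway, so redrawing needs no extra Hessian evaluations. When it is constant, ISSA processes only $\tau$ samples per iteration. Our results also allow that budget, by taking $m_k=\tau$.

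## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3 (Smoothness, Strong Convexity).** There are $0<\alpha\le\beta\le1$ such that, for all $x,h$,

$$\frac\alpha2\|h\|^2\le F(x+h)-F(x)-\langle\nabla F(x),h\rangle\le\frac\beta2\|h\|^2.\tag{5}$$

This assumption is also from [6], and it implies $\alpha\mathbf I\preceq\nabla^2F\preceq\beta\mathbf I$. Write $\Delta(x):=F(x)-F(x^*)$. Minimizing the two bounds on $F(x+h)$ over $h$ gives

$$2\alpha\Delta(x)\le\|\nabla F(x)\|^2\le2\beta\Delta(x).\tag{6}$$

**Assumption 4 (Second Moment).** For all $x,v$ and a uniform index $i$,

$$\mathbb E\|(\mathbf I-\mathbf X_i(x))v\|^2\le q\|v\|^2.$$

This holds whenever $0\preceq\mathbf X_i\preceq\mathbf I$, because then $(\mathbf I-\mathbf X_i)^2\preceq\mathbf I-\mathbf X_i$. In particular, it covers rescaled ridge regression and regularized logistic regression. The bound is used in the proof of Lemma 3 of [6], and a condition of the same form appears in [5, Theorem 1].

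### 3.2 Basic Properties

Let $\mathbb E_k$ denote expectation given all draws before iteration $k$. For a fixed $k$, abbreviate

$$g=\nabla F(x^k),\qquad \mathbf H=\nabla^2F(x^k),\qquad s_k=\sum_{i=0}^{m_k}q^i,\qquad a=\mathbb E_k\langle g,\mathbf R^kg\rangle.$$

**Lemma 1.** Under Assumptions 1–4,

$$a\ge\alpha s_k\langle g,\mathbf H^{-1}g\rangle\qquad\text{and}\qquad \mathbb E_k\|\mathbf R^kg\|^2\le2s_k\,a.$$

All proofs are in the Appendix.

### 3.3 Linear Convergence

Let $\lambda(x)^2:=\langle\nabla F(x),\nabla^2F(x)^{-1}\nabla F(x)\rangle$ be the squared Newton decrement.

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 with $c_k=2\beta s_k$ satisfies, at every iteration,

$$\mathbb E_k[F(x^{k+1})-F(x^k)]\le-\frac{\alpha}{4\beta}\,\lambda(x^k)^2.\tag{7}$$

**Corollary 1.** In the setting of Theorem 1, the following hold for every starting point.

(a) For every $F$, inequality (2) holds with $\alpha^2/(2\beta^2)$ in place of $\mu$. Hence

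$$\mathbb E\,\Delta(x^{k+1})\le\Big(1-\frac{\alpha^2}{2\beta^2}\Big)^k\Delta(x^1).$$

(b) For quadratic $F$, inequality (2) holds with $\alpha/(2\beta)\ge4\mu$ in place of $\mu$. For every $F$, it holds with $\mu$ itself whenever $x^k$ lies in a fixed neighborhood of $x^*$.

(c) For every $F$, almost surely,

$$\limsup_{k\to\infty}\Delta(x^k)^{1/k}\le1-\frac{\alpha}{2\beta}.$$

Our descent calculation follows the classical one for damped Newton steps ([3, Section 9.5], [7, Appendix A.1]). With the exact inverse Hessian, that calculation gives (7) with $\alpha/(2\beta)$ in place of $\alpha/(4\beta)$. Sampling and truncation together thus cost a factor of two in this guarantee. The idea of expanding a square along the recursion comes from [6, Lemma 3], but we use no result of [6].

## 4 Further Considerations

### 4.1 The printed step size and rate

The next two examples use exact samples $\mathbf X_i=\nabla^2F$. They satisfy Assumptions 1–4, and for $m_k=k\tau$ Algorithm 1 coincides with ISSA as printed.

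**Example 1 (The printed step size can diverge).** Take $d=1$, $\alpha=\beta=1/20$ and $F(x)=\alpha x^2/2$. By (1),

$$x^{k+1}=\Big(1-\frac{1-q^{k\tau+1}}{c}\Big)x^k.$$

As $k\tau\to\infty$, the constant $c$ in (3) tends to $\frac1{20}\left(\frac{39}{19}\right)^2<\frac14$. So for large $\tau$ we have $|x^{k+1}|\ge3|x^k|$ for all $k$.

**Example 2 (No step size gives the printed rate).** We make the Newton direction a poor search direction for a planar quadratic, in the spirit of [4, Example 5.2]. Put

$$\mathbf A=\operatorname{diag}(\beta,\alpha),\qquad \mathbf H=\operatorname{diag}(\alpha,\beta),\qquad g=(\sqrt\alpha,\sqrt\beta),\qquad \sigma=\frac\alpha\beta+\frac\beta\alpha.$$

Let $G(x)=\langle g,x\rangle+\frac12\langle x,\mathbf Ax\rangle$ and $v=\mathbf H^{-1}g$. Then $\langle g,v\rangle=2$ and $\langle v,\mathbf Av\rangle=\langle g,\mathbf A^{-1}g\rangle=\sigma$. Therefore

$$\min_xG(x)=-\frac\sigma2,\qquad\min_{t\in\mathbb R}G(tv)=-\frac2\sigma.$$

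Now define a separable $C^2$ function $F$ by $F(0)=0$, $\nabla F(0)=g$ and

$$\partial_i^2F(x)=\mathbf A_{ii}+(\mathbf H_{ii}-\mathbf A_{ii})\max\{0,\,1-|x_i|/\varepsilon\},\qquad i=1,2.$$

It satisfies (5), its Hessian at $0$ is $\mathbf H$, and $|F(x)-G(x)|\le\varepsilon\|x\|$.

Start at $x^1=0$, and let $\varepsilon\to0$ and $\tau\to\infty$. Then $\mathbf R^1g\to v$ by (1). Also $F\to G$ uniformly on the ball $\|x\|\le2\|g\|/\alpha$, outside which both functions are positive. The fraction of the gap removed by the best possible step therefore satisfies

$$\frac{F(0)-\min_tF(t\mathbf R^1g)}{F(0)-F(x^*)}\longrightarrow\frac4{\sigma^2}<\frac{4\alpha^2}{\beta^2}.$$

So the one-step rate in Corollary 1(a) cannot be improved by more than a factor of eight, even by exact line search. For $\beta=1$ and $\alpha=1/40$ we have $\mu\ge\alpha q^4/8>\alpha/10=4\alpha^2$. Thus, for small $\varepsilon$ and large $\tau$, inequality (2) fails for every $c$.

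### 4.2 The sampling hypotheses

**Example 3 (A moment bound is needed).** Take $d=1$, $F(x)=\alpha x^2/2$, $m_1=1$ and two samples $\alpha\pm M$. Assumptions 1–3 hold, but $\mathbb E F(x^2)\ge(\alpha M/c_1)^2F(x^1)$. Since $M$ is arbitrary, no step size chosen independently of $M$ guarantees descent.

**Example 4 (Reused samples can cause ascent).** Let $\mathbf P_0,\mathbf P_1,\mathbf P_2$ be the orthogonal projections of $\mathbb R^2$ onto the lines at angles $0^\circ,60^\circ,120^\circ$. Their average is $\mathbf I/2$. Hence $F(x)=\|x\|^2/4$ and the samples $\mathbf I-\mathbf P_i$ satisfy Assumptions 1–4 with $\alpha=\beta=1/2$.

Reuse indices as in [6], with $\tau=1$, so that $\mathbf R^k=\mathbf I+\mathbf P_{i_k}\mathbf R^{k-1}$. With positive probability, the first 26 indices are $0$ and the next two are $1,2$. On this event, with $e=(1,0)$,

$$\mathbf R^{28}=\mathbf I+\mathbf P_2+\mathbf P_2\mathbf P_1(\mathbf I+26\mathbf P_0),\qquad \langle e,\mathbf R^{28}e\rangle=1+\frac14-\frac{27}8=-\frac{17}8.$$

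Consequently $\mathbb E_{29}\langle e,\mathbf R^{29}e\rangle=1-\frac{17}{16}<0$.

One eigenvalue of $\mathbf R^k$ is $1$. The other is $k+1$ for $k\le26$, then $17/2$ for $k=27$, and $-1$ for $k=28$. With the step size of Theorem 1, $2c_k=4-2^{1-k}$ is never an eigenvalue of $\mathbf R^k$. The updates $\mathbf I-\mathbf R^k/(2c_k)$ for $k\le28$ are therefore invertible, and we can choose $x^1$ so that $\nabla F(x^{29})=e$ on this event. Convexity then gives $\mathbb E_{29}F(x^{30})>F(x^{29})$.

This refutes the conditional inequality (7) for reused samples. We make no claim about the long-run behavior of that variant.

## 5 Conclusion

The second moment of a sampled von Neumann direction is controlled by its expected inner product with the gradient. This gives global linear convergence for a series of any length. With the corrected step size and sampling hypotheses, the rate claimed in [6] holds for quadratics, near the optimum, and asymptotically. As a global one-step bound for general objectives, it must be replaced by a rate of order $\alpha^2/\beta^2$.

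## Appendix

**Proof of Lemma 1.** Write $m=m_k$. We have $\mathbf R^kg=v_m$, where $v_0=g$ and $v_j=g+(\mathbf I-\mathbf X_{i_j})v_{j-1}$. By independence,

$$\mathbb E_kv_j=\sum_{i=0}^j(\mathbf I-\mathbf H)^ig.$$

Since $0\preceq\mathbf I-\mathbf H\preceq q\mathbf I$ and $1-q^{m+1}=\alpha s_k$, identity (1) gives the first inequality.

The matrices in the sum are positive semidefinite, so $\mathbb E_k\langle g,v_j\rangle\le a$ for all $j\le m$. Taking expectations in $\|v_j\|^2\le2\langle g,v_j\rangle+\|v_j-g\|^2$ and using Assumption 4, we get

$$\mathbb E_k\|v_j\|^2\le2a+q\,\mathbb E_k\|v_{j-1}\|^2.$$

As $\|v_0\|^2\le a$, it follows that $\mathbb E_k\|v_m\|^2\le2a(1+q+\dots+q^m)=2s_ka$. ∎

**Proof of Theorem 1.** By (5), Lemma 1 and $c_k=2\beta s_k$,

$$\mathbb E_k[F(x^{k+1})-F(x^k)]\le-\frac a{c_k}+\frac{\beta}{2c_k^2}\,2s_ka=-\frac a{4\beta s_k}\le-\frac\alpha{4\beta}\langle g,\mathbf H^{-1}g\rangle.\qquad∎$$

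**Proof of Corollary 1.** Define $\rho(x)=\alpha\lambda(x)^2/(4\beta\Delta(x))$ for $x\ne x^*$, and $\rho(x^*)=\alpha/(2\beta)$. Theorem 1 says that

$$\mathbb E_k\Delta(x^{k+1})\le\big(1-\rho(x^k)\big)\Delta(x^k).$$

(a) From $\|\nabla F\|^2/\beta\le\lambda^2\le\|\nabla F\|^2/\alpha$ and (6), we get $\alpha^2/(2\beta^2)\le\rho\le1/2$.

(b) Put $h=x-x^*$. By Taylor's theorem, both $\lambda(x)^2$ and $2\Delta(x)$ equal $\langle h,\nabla^2F(x^*)h\rangle+o(\|h\|^2)$, with no error term when $F$ is quadratic. Thus $\rho\equiv\alpha/(2\beta)$ for quadratic $F$, and in general $\rho(x)\to\alpha/(2\beta)$ as $x\to x^*$. Now apply (4).

(c) The sequence $\Delta(x^k)\big/\prod_{j<k}(1-\rho(x^j))$ is a nonnegative supermartingale. Every such sequence converges almost surely to a finite limit [8, Chapter 11]. Hence there is an almost surely finite $C$ with

$$\Delta(x^k)\le C\prod_{j<k}\big(1-\rho(x^j)\big)\qquad\text{for all }k.$$

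By (a) the right side tends to zero, so $x^k\to x^*$. By (b), $\rho(x^k)\to\alpha/(2\beta)$. Taking $k$-th roots finishes the proof. ∎
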